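# Separating Equality-Free Maslov Sentences in the Uniform One-Dimensional Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform one-dimensional fragment $\mathrm{UF}_1$ is closed under negation. Its extension $\mathrm{AUF}_1^-$ by mixed blocks of quantifiers is not, and neither is Maslov's class. Working without equality, we consider a nested version $\mathrm M$ of Maslov's class which contains $\mathrm{AUF}_1^-$; the initial existential variables of Maslov's class are regarded as constants. We prove that any two contradictory $\mathrm M$-sentences are separated by a $\mathrm{UF}_1$-sentence. Hence a property and its complement are both definable in $\mathrm M$, over all or over finite structures, exactly when the property is definable in $\mathrm{UF}_1$. For constant-free sentences, we show that the existence of a separator over a prescribed signature is co-2-NExpTime-complete, and that separators can be computed in elementary time. The lower bound holds already for the existence of Craig interpolants in two-variable logic, with or without equality, and matches the upper bound of Jung and Wolter.

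## 1 Introduction

This paper concerns the position of the uniform one-dimensional fragment among its decidable extensions. The starting point is the two-variable fragment, $\mathrm{FO}^2$, which has the finite model property [16] and a NExpTime-complete satisfiability problem [6]. Hella and Kuusisto [8] generalized it to relations of arbitrary arity. In their fragment, $\mathrm{UF}_1$, a block of like quantifiers leaves at most one variable free, and the non-unary atoms combined under it have the same variables. The finite model property and the complexity are inherited from $\mathrm{FO}^2$ [12].

Without equality one can go considerably further. Kieroński [11] introduced $\mathrm{AUF}_1^-$, in which a block may mix quantifiers provided that the last one is existential. He proved that it has the exponential model property, and reduced its satisfiability problem to that for conjunctions of sentences of Maslov's class $\overline{\mathrm K}$ [15]. The exponential model property of $\overline{\mathrm K}$ itself was later obtained by Fiuk, Kieroński and Michielini [5].

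These extensions treat the two quantifiers differently and, as noted for $\mathrm{AUF}_1^-$ in [4], lose closure under negation. It is natural to ask whether this is an accident of syntax. Could some part of them be stronger than $\mathrm{UF}_1$ and still closed under negation? More generally, when two of their sentences contradict each other, how much expressive power is needed to say what they disagree about?

The latter question belongs to the study of interpolation. Craig's theorem fails for $\mathrm{FO}^2$, and under natural closure assumptions it cannot be recovered in a decidable extension [3]. Jung and Wolter [9] therefore asked whether a *given* implication has an interpolant. They showed that for $\mathrm{FO}^2$ this problem is 2-ExpTime-hard and in co-2-NExpTime. The same bounds hold without equality [13]. To our knowledge this gap has remained open, and decidability has not been known for $\mathrm{UF}_1$.

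We address these questions for an equality-free logic $\mathrm M$ containing $\mathrm{FO}^2$, $\mathrm{UF}_1$, $\mathrm{AUF}_1^-$ and $\overline{\mathrm K}$, where the initial existential variables of $\overline{\mathrm K}$ are regarded as constants.

Our first result is that any two contradictory $\mathrm M$-sentences are separated by a $\mathrm{UF}_1$-sentence. Thus, in expressive power,
$$\mathrm M\cap\text{co-}\mathrm M=\mathrm{UF}_1,$$
both over all structures and over finite ones. For relational signatures of arity at most two, the right-hand side is equality-free $\mathrm{FO}^2$. One may compare this with the theorem of Thérien and Wilke [17] that $\Sigma_2\cap\Pi_2=\mathrm{FO}^2$ over words.

Our second result concerns constant-free sentences and separators over a prescribed signature. Their existence is co-2-NExpTime-complete, and they can be computed in elementary time. This settles the complexity of interpolant existence for equality-free $\mathrm{UF}_1$. The lower bound also closes the gap for $\mathrm{FO}^2$, with and without equality.

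Finally, we observe that separation fails in the presence of equality, and that it is undecidable whether a single $\mathrm M$-sentence is expressible in $\mathrm{UF}_1$.

Two of our tools come from earlier work: random models in the style of Gurevich and Shelah [7], used for related logics in [4, 5], and the mosaics of Jung and Wolter [9].

## 2 Preliminaries

### 2.1 Notation and terminology

Unless stated otherwise, there is no equality, there are no constants, and signatures are finite sets of relation symbols of positive arity. For $\mathrm{FO}^2$ we assume arities at most two. Structures are denoted $\mathfrak A,\mathfrak B,\dots$ and their domains $A,B,\dots$. Tuples may contain repetitions.

The *outer $\sigma$-type* of a tuple $(a_1,\dots,a_l)$, $l\ge1$, is the set of those $\sigma$-literals with variable set exactly $\{x_1,\dots,x_l\}$ which the tuple satisfies. For $l=1$ this is the usual 1-type. If $l$ exceeds all arities in $\sigma$, it is empty. The outer type of a tuple with repetitions is determined by its pattern of repetitions and the outer type of the tuple of its distinct entries.

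A *colouring* of a structure is a map $\gamma$ from its domain to a finite set, such that elements of the same colour have the same 1-type. The *coloured outer type* of a tuple is its outer type together with the sequence of its colours.

### 2.2 Logics

The set $\mathrm{UF}_1$ contains the atoms with one variable and is closed under Boolean connectives and the following rule. Let $\psi$ be a Boolean combination of $\mathrm{UF}_1$-formulas with free variables among $x_0,\dots,x_l$ and of atoms with variable set exactly $\{x_0,\dots,x_l\}$. Then one may bind $x_1,\dots,x_l$, or $x_0,\dots,x_l$, by a block of quantifiers of one kind.

This is the variant called $\mathrm{sUF}_1$ in [11]. Its formulas are Boolean combinations of formulas with at most one free variable. In $\mathrm{AUF}_1^-$, formulas are in negation normal form, and a block may also be any sequence of quantifiers ending with $\exists$.

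A sentence of $\overline{\mathrm K}$ has the form
$$\forall x_1\dots\forall x_l\,Q_1z_1\dots Q_mz_m\,\psi,$$
with $\psi$ quantifier-free. Each atom has at most one variable, or has variable set $\{x_1,\dots,x_l\}$, or contains an existentially quantified $z_j$ and no $z_i$ with $i>j$. Some presentations add an initial existential block whose variables may occur anywhere. As in [5], we regard such variables as constants, which are dealt with in Corollary 9.

Call an occurrence of a literal *open* in a formula $\theta$ if it has at least two distinct variables and none of them is bound, at that occurrence, by a quantifier of $\theta$. The *nested Maslov class* $\mathrm M$ is the least set of formulas such that:

- **(M1)** all literals, $\top$ and $\bot$ are in $\mathrm M$;
- **(M2)** $\mathrm M$ is closed under $\wedge$, $\vee$ and existential quantification;
- **(M3)** if $\theta\in\mathrm M$ and $y$ occurs in no open literal of $\theta$, then $\forall y\,\theta\in\mathrm M$;
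- **(M4)** if $\theta\in\mathrm M$, all open literals of $\theta$ have the same variable set, and $\forall\bar y\,\theta$ has at most one free variable, then $\forall\bar y\,\theta\in\mathrm M$.

The $\forall$-uniform fragment of [5] is defined in a similar spirit. We fix a derivation of each formula, and by its subformulas we mean the formulas in this derivation. Those obtained by (M4) are called *uniform blocks*.

Up to negation normal form, $\mathrm M$ contains all the logics above. The universal blocks of $\mathrm{FO}^2$, $\mathrm{UF}_1$ and $\mathrm{AUF}_1^-$ fall under (M4). In a mixed block of $\mathrm{AUF}_1^-$ the last quantifier leaves no literal open, so (M2) and (M3) give the remaining quantifiers. In $\overline{\mathrm K}$ the $z_j$ are bound by (M2) and (M3), and the $x_i$ by (M4).

### 2.3 Separators and bisimulations

Let $\varphi_1,\varphi_2$ be sentences and $\sigma$ a set of symbols occurring in them. A *$\sigma$-separator* for $\varphi_1,\varphi_2$ is a $\mathrm{UF}_1$-sentence $\chi$ over $\sigma$ such that $\varphi_1\models\chi$ and $\varphi_2\models\neg\chi$. We omit $\sigma$ when it consists of all the symbols.

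The *separability problem* asks, given $\varphi_1,\varphi_2,\sigma$, whether a $\sigma$-separator exists. If $\sigma$ consists of the common symbols, a $\sigma$-separator is a Craig interpolant for $\varphi_1\to\neg\varphi_2$.

The next notion is an equality-free counterpart of the games for $\mathrm{UF}_1$ (cf. [12]). A *$\sigma$-bisimulation* between $\mathfrak A$ and $\mathfrak B$ is a relation $Z$ with domain $A$ and range $B$ such that, whenever $aZb$:

- for each tuple starting with $a$ there is a tuple starting with $b$ which is componentwise $Z$-related to it and has the same outer $\sigma$-type;
- the symmetric condition holds for tuples starting with $b$.

It suffices to check tuples of distinct elements whose length is at most the maximal arity in $\sigma$.

**Lemma 1.** *$\sigma$-bisimilar structures satisfy the same $\mathrm{UF}_1$-sentences over $\sigma$.*

*Proof.* By induction, $Z$-related elements satisfy the same formulas with at most one free variable. Indeed, the truth of the matrix of a block on a tuple depends only on the outer type of the tuple and on simpler such formulas, evaluated at its entries. ∎

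## 3 Separation

This section proves the following two theorems.

**Theorem 2.** *Any two $\mathrm M$-sentences with no common finite model have a separator.*

**Theorem 3.** *There is a polynomial $p$ such that, for $\mathrm M$-sentences $\varphi_1,\varphi_2$ of total length $n$ and any set $\sigma$ of their symbols, exactly one of the following holds.*

*(a) They have a $\sigma$-separator.*

*(b) They have $\sigma$-bisimilar models of size at most $2^{2^{p(n)}}$.*

*In case (a), a $\sigma$-separator can be computed in time elementary in $n$. It belongs to $\mathrm{FO}^2$ if the arities in $\sigma$ are at most two.*

Let $\tau$ be the signature of the sentences under consideration, which we may assume non-empty. Let $k\ge 2$ bound their number of variables and the arities in $\tau$. There are at most $q=|\tau|k^k$ atoms in $k$ given variables.

### 3.1 Generic structures

For a coloured $\tau$-structure $(\mathfrak A,\gamma)$, let $\Omega(\mathfrak A,\gamma)$ be the set of coloured outer types of its tuples of length at most $k$. Let $\Omega$ be a set of this form. A coloured structure $\mathfrak G$ is *generic for* $\Omega$ if the following hold.

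- **(G1)** Every tuple of at most $k$ distinct elements of $G$ has its coloured outer type in $\Omega$.
- **(G2)** Let $(\mathfrak B,\gamma')$ be any coloured structure with $\Omega(\mathfrak B,\gamma')\subseteq\Omega$. Let $\bar g$ be a possibly empty tuple of fewer than $k$ distinct elements of $G$, let $\bar b$ be a tuple in $B$ with the same colours, and let $b\in B$. Then there is $g\in G$ outside $\bar g$, of the colour of $b$, such that $\bar gg$ and $\bar bb$ satisfy the same atoms containing the last variable.

**Lemma 4.** *If $\Omega$ has $c$ colours, then it has a generic structure of size polynomial in $c2^q$.*

*Proof.* Take $N$ elements of each colour, with the corresponding 1-types. For each set of between $2$ and $k$ elements, fix an enumeration. Choose its outer type uniformly among those which $\Omega$ permits for its colours, independently for different sets.

There is always a permitted type, because tuples with repetitions contribute to $\Omega$. Since $\Omega$ is closed under permuting variables, (G1) holds.

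An instance of (G2) is specified by $\bar g$, a colour and a set of atoms, so there are at most $k(cN)^k2^q$ instances. Fix one, and consider a candidate $g\notin\bar g$ of the right colour. The instance prescribes an outer type for each subset of $\bar gg$ containing $g$. Each prescribed type is permitted, being realized by a subtuple of $\bar bb$. At most $q$ atoms are involved altogether, so $g$ succeeds with probability at least $2^{-q}$.

Different candidates succeed independently. Hence (G2) fails with probability at most
$$k(cN)^k2^q\exp\bigl(-(N-k)2^{-q}\bigr).$$
As $k\le q$, this is less than $1$ for some $N$ polynomial in $c2^q$. ∎

We now give a condition under which a sentence passes from a model to a generic structure. Let $\varphi\in\mathrm M$ and $\mathfrak A\models\varphi$. Let $W\subseteq A$ be non-empty, and let $\gamma$ be a colouring of $\mathfrak A{\restriction}W$. We say that $(W,\gamma)$ *supports* $\varphi$ if the following hold, with formulas evaluated in $\mathfrak A$.

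- **(S1)** If a tuple $\bar a$ in $W$ satisfies a subformula $\exists y\,\theta(\bar x,y)$ of $\varphi$, then $\theta(\bar a',b)$ holds for some $\bar a',b$ in $W$ such that $\bar a'$ has the same colours, equalities and true atoms as $\bar a$.
- **(S2)** Let $\beta(x)$ be a uniform block of $\varphi$ with a free variable, and let $\bar a$ be a non-empty tuple in $W$ of length at most $k$. If some element of $W$ of the colour of $a_1$ satisfies $\beta$, then some tuple in $W$ with the coloured outer type of $\bar a$ starts with an element satisfying $\beta$.

**Lemma 5.** *If $(W,\gamma)$ supports $\varphi$, then every structure $\mathfrak G$ generic for $\Omega(\mathfrak A{\restriction}W,\gamma)$ satisfies $\varphi$.*

*Proof.* Let $\theta$ be a subformula, and let $s$ and $u$ assign elements of $G$ and of $W$, respectively, to its free variables. Say that $s$ and $u$ *match* if:

1. $s(x)$ and $u(x)$ have the same colour for every $x$;
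2. $s(x)=s(x')$ implies $u(x)=u(x')$;
3. every open literal of $\theta$ has the same truth value under $s$ and under $u$.

We show by induction that, for matching assignments, $\mathfrak A\models\theta[u]$ implies $\mathfrak G\models\theta[s]$. Literals are covered by 1 and 3, and the cases of $\wedge$ and $\vee$ are immediate.

*The case of $\exists y\,\theta$.* By (S1), after replacing $u$ with another matching assignment, there is a witness $b\in W$. Let $\bar g$ list the distinct values of $s$, and let $\bar b$ list the corresponding values of $u$, which are well defined by 2. Take $g$ from (G2), and extend the assignments by $s(y)=g$ and $u(y)=b$.

Condition 1 is clear, and 2 persists because $g$ is new. An open literal of $\theta$ either contains $y$, and is then covered by (G2), or is open in $\exists y\,\theta$. So the induction hypothesis applies.

*The case of (M3).* Let $g$ be any value for $y$. If $g=s(x)$ for some $x$, put $u(y)=u(x)$. Otherwise let $u(y)$ be any element of $W$ of the colour of $g$. No open literal contains $y$, so the extended assignments match.

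*The case of a uniform block $\beta=\forall\bar y\,\theta$.* Extend $s$ to $\bar y$ arbitrarily. Let $X$ be the common variable set of the open literals of $\theta$, empty if there are none, and let $H=s(X)$. We choose a colour-preserving map $f$ from the range of $s$ to $W$ such that:

- $f$ preserves the outer type of an enumeration of $H$, if $H\neq\emptyset$;
- $f(s(x))$ satisfies $\beta$, if $\beta$ has a free variable $x$.

The first requirement can be met by (G1). If $s(x)\notin H$, the second is met by putting $f(s(x))=u(x)$. If $s(x)\in H$, enumerate $H$ starting with $s(x)$ and apply (S2), using that $u(x)$ has the right colour and satisfies $\beta$.

Now $\mathfrak A\models\theta[f\circ s]$. Under $s$, each open literal of $\theta$ becomes a fact involving all of $H$, so $s$ and $f\circ s$ match. Therefore $\mathfrak G\models\theta[s]$. ∎

The *profile* of an element of a model of $\varphi$ consists of its 1-type and the set of uniform blocks $\beta(x)$ of $\varphi$ which it satisfies. The whole domain, coloured by profiles, trivially supports $\varphi$. Lemmas 4 and 5 thus give the following crude form of the small model results of [5, 11].

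**Corollary 6.** *Every satisfiable $\mathrm M$-sentence has a model of at most doubly exponential size.*

Since genericity depends only on $\Omega$, one generic structure can serve two models at once.

**Lemma 7.** *If $\mathrm M$-sentences $\varphi_1,\varphi_2$ have finite $\tau$-bisimilar models $\mathfrak A_1,\mathfrak A_2$, then they have a common finite model.*

*Proof.* On the disjoint union of the domains, take the equivalence relation generated by the bisimulation, and colour each element by its class. Every colour occurs in both structures.

Let $a,a'$ have the same colour. Composing the back-and-forth conditions along a chain from $a$ to $a'$, we see that each tuple starting with $a$ has the coloured outer type of some tuple starting with $a'$. It follows that both structures have the same set $\Omega$, and that (S2) holds in $\mathfrak A_i$ for $W=A_i$. Condition (S1) is trivial for this $W$. By Lemma 5, a finite structure generic for $\Omega$ satisfies both sentences. ∎

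### 3.2 From indistinguishable models to small bisimilar models

Fix $\varphi_1,\varphi_2,\sigma$ as in Theorem 3. Let $r$ be the maximal arity in $\sigma$, or $1$ if $\sigma$ is empty. We construct a finite set $\Gamma$ of $\mathrm{UF}_1$-sentences over $\sigma$, and show that (b) holds whenever some models of $\varphi_1$ and $\varphi_2$ agree on $\Gamma$.

#### 3.2.1 Mosaics and requests

Let $T$ be the disjoint union of the sets of possible profiles for $\varphi_1$ and for $\varphi_2$. Thus a profile records its *side*, $1$ or $2$, and $2\le|T|\le2^{O(n)}$. A *mosaic* is a subset of $T$. A *label* is a pair consisting of a profile and a mosaic.

A *diagram* specifies a side and, for a tuple of length between $0$ and $k$, its equalities, its true $\tau$-atoms and a label for each entry. A *request* is a diagram paired either with an existential subformula of $\varphi_1$ or $\varphi_2$, or with a profile. Let $D$ be the number of requests, which is at most doubly exponential in $n$, and put
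$$L=|T|^{D+1}.$$

#### 3.2.2 The test sentences

We use $L$ rounds of colour refinement. Ordinary refinement would increase the number of colours exponentially in each round. To avoid this, each round retains only a mosaic.

A *schedule* is a sequence of functions $\pi_0,\dots,\pi_{L-1}$. It defines colourings $\gamma_0,\dots,\gamma_L$ of any $\sigma$-structure as follows.

- $\gamma_0(a)$ is the 1-type of $a$ over $\sigma$.
- The *$j$-star* $\mathrm{st}_j(a)$ is the set of $\gamma_j$-coloured outer $\sigma$-types of the tuples of length at most $r$ starting with $a$.
- $\pi_j$ maps possible $j$-stars to mosaics, and $\gamma_{j+1}(a)=\bigl(\gamma_j(a),\pi_j(\mathrm{st}_j(a))\bigr)$.

For a fixed schedule, every colour and every star is defined by a $\mathrm{UF}_1$-formula with one free variable. A $j$-star is defined by a conjunction of formulas
$$\exists x_2\dots x_l\,\Bigl(\omega(x_1,\dots,x_l)\wedge\bigwedge_{i\le l}\text{“}\gamma_j(x_i)=c_i\text{”}\Bigr)$$
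and of negations of such formulas, where $l\le r$ and $\omega$ is an outer $\sigma$-type. A colour of level $j+1$ is defined by a colour of level $j$ and a disjunction of $j$-stars. If $r\le2$, two variables suffice.

Let $\Gamma$ consist of the sentences "some element has $j$-star $Y$", for all schedules, all $j<L$ and all possible $j$-stars $Y$.

There are at most $2^{|\sigma|+|T|L}$ possible colours at any level. Hence the numbers of possible stars and of schedules are elementary in $n$. Each of the $L$ levels multiplies the length of the formulas by an elementary factor. So $\Gamma$ can be computed in elementary time.

#### 3.2.3 Selecting a finite set of elements

Suppose that $\mathfrak A_1\models\varphi_1$ and $\mathfrak A_2\models\varphi_2$ agree on $\Gamma$ and have disjoint domains. Write $t(a)\in T$ for the profile of $a$. Choose a schedule inductively by
$$\pi_j(Y)=\{t(a): a\in A_1\cup A_2,\ \mathrm{st}_j(a)=Y\},$$
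and put $m_j(a)=\pi_j(\mathrm{st}_j(a))$ for $j<L$. These mosaics have three properties.

- $t(a)\in m_j(a)$.
- $m_j(a)$ contains profiles of both sides, because the models agree on $\Gamma$.
- $m_{j+1}(a)\subseteq m_j(a)$, because $\mathrm{st}_{j+1}(a)$ determines $\mathrm{st}_j(a)$.

In particular, for each $a$ the function $j\mapsto m_j(a)$ takes at most $|T|$ values, each on an interval.

We grow a finite set $W\subseteq A_1\cup A_2$ while shrinking a non-empty interval $I\subseteq\{0,\dots,L-1\}$. The invariant is that, for every $a\in W$, the mosaic $m_j(a)$ is constant for $j\in I$. Call its value $m(a)$, and label $a$ by $\lambda(a)=(t(a),m(a))$. Shrinking $I$ does not change the labels already assigned. Put $W_i=W\cap A_i$. Every tuple in $W_i$ of length at most $k$ then has a diagram of side $i$.

Initially, $W$ consists of any one element, and $I$ is an interval of length at least $L/|T|$ on which its mosaic is constant. We serve requests as long as possible, each at most once, by the following rules.

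**(R1)** Suppose that a tuple $\bar a$ in $W_i$, with diagram $\delta$, satisfies a subformula $\exists y\,\theta$ of $\varphi_i$. To serve the request $(\delta,\exists y\,\theta)$, add to $W$ a witness $b$ for one such tuple. Replace $I$ by a longest subinterval on which $m_j(b)$ is constant.

**(R2)** Suppose that a non-empty tuple $\bar a$ in $W_1$ or $W_2$, of length at most $r$, has diagram $\delta$, and that $t\in m(a_1)$. To serve the request $(\delta,t)$, let $j=\max I$. Since $t\in m_j(a_1)$, some element $a_1'$ has profile $t$ and the same $j$-star as $a_1$. Choose a tuple $\bar a'$ starting with $a_1'$ that has the same $\gamma_j$-coloured outer $\sigma$-type as $\bar a$. Add its entries to $W$, and remove $j$ from $I$.

In (R2), the colouring $\gamma_j$ records $m_0,\dots,m_{j-1}$. So the invariant is preserved, and corresponding entries of $\bar a$ and $\bar a'$ receive the same mosaic.

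As long as $|I|\ge2$, each step divides $|I|$ by at most $|T|$. Initially $|I|\ge|T|^D$, and there are at most $D$ steps. Hence the process ends with $I$ non-empty. Both $W_1$ and $W_2$ are then non-empty, by (R2) and because mosaics contain profiles of both sides.

Let $\mathfrak G_i$ be the structure generic for $\Omega(\mathfrak A_i{\restriction}W_i,\lambda)$ given by Lemma 4. There are at most $|T|2^{|T|}$ labels, so its size is at most doubly exponential in $n$.

### 3.3 Correctness

*The structure $\mathfrak G_i$ satisfies $\varphi_i$.* The pair $(W_i,\lambda)$ supports $\varphi_i$. Condition (S1) holds because every applicable request of kind (R1) has been served. Condition (S2) holds with the given tuple itself, because labels contain profiles. Lemma 5 applies.

*The structures $\mathfrak G_1$ and $\mathfrak G_2$ are $\sigma$-bisimilar.* Let $gZg'$ if the labels of $g\in G_1$ and $g'\in G_2$ have the same mosaic.

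Every $g\in G_1$ has the label of some $a\in W_1$. Choose a profile $t\in m(a)$ of side $2$. By (R2), the label $(t,m(a))$ occurs in $W_2$, and by (G2) it occurs in $G_2$. Thus $Z$ has domain $G_1$, and symmetrically it has range $G_2$.

Now let $gZg'$, and let $(t,m)$ be the label of $g'$, so that $t\in m$. Let $\bar g$ be a tuple of at most $r$ distinct elements starting with $g$. By (G1), some tuple $\bar a$ in $W_1$ has the same labels and outer type as $\bar g$. By (R2), some tuple $\bar a'$ in $W_2$ has the same mosaics and outer $\sigma$-type as $\bar a$, and starts with an element labelled $(t,m)$.

Starting from $g'$, apply (G2) once for each further entry of $\bar a'$. This yields a tuple $\bar g'$ with the labels of $\bar a'$. It also has the outer type of $\bar a'$, by the last application of (G2), or by its label if it has length one. So $\bar g'$ is a partner for $\bar g$. The other direction is symmetric.

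*Proof of Theorem 3.* By Lemma 1, (a) and (b) exclude each other. If some models of $\varphi_1$ and $\varphi_2$ agree on $\Gamma$, we have just proved (b).

Otherwise, regard each assignment of truth values to $\Gamma$ as a conjunction of sentences from $\Gamma$ and their negations. Let $\chi$ be the disjunction of those assignments which are consistent with $\varphi_1$. Then $\chi$ is a $\sigma$-separator. Each consistency test concerns an $\mathrm M$-sentence of elementary length, so by Corollary 6 the whole computation takes elementary time. ∎

*Proof of Theorem 2.* Apply Theorem 3 with $\sigma=\tau$. Lemma 7 rules out (b). ∎

### 3.4 Consequences

**Corollary 8.** *A class of structures and its complement are both definable in $\mathrm M$ if and only if the class is definable in $\mathrm{UF}_1$. The same holds over finite structures. For signatures of arity at most two, $\mathrm{UF}_1$ may be replaced by equality-free $\mathrm{FO}^2$.*

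*Proof.* The two definitions have no common finite model, and their separator defines the class. Conversely, $\mathrm{UF}_1$ and $\mathrm{FO}^2$ are closed under negation and contained in $\mathrm M$. ∎

In particular, the mixed blocks of an $\mathrm{AUF}_1^-$-sentence can be eliminated exactly when its negation is expressible in $\mathrm{AUF}_1^-$.

**Corollary 9.** *Theorem 2 remains true if constants are allowed in $\mathrm M$ and $\mathrm{UF}_1$, where they do not count as variables.*

*Proof.* Replace every universal quantifier or uniform block by the conjunction of all its versions in which some of the quantified variables, possibly none, are instantiated by constants. This gives equivalent $\mathrm M$-sentences.

Fix truth values $\eta$ for all ground atoms and substitute them. Then introduce a new relation symbol for each old symbol and each placement of constants among its arguments. We obtain constant-free $\mathrm M$-sentences $\varphi_1^\eta,\varphi_2^\eta$.

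A common finite model of these would give one of $\varphi_1,\varphi_2$, by adding the constants as new elements. So they have a separator, which we translate back to a sentence $\chi^\eta$ with constants. Every model of $\varphi_i\wedge\eta$ induces a model of $\varphi_i^\eta$ on the same domain. Hence $\bigvee_\eta(\eta\wedge\chi^\eta)$ separates $\varphi_1$ and $\varphi_2$. ∎

## 4 Complexity of separability

**Theorem 10.** *The separability problem for constant-free $\mathrm M$ is co-2-NExpTime-complete. Hardness holds already for contradictory equality-free $\mathrm{FO}^2$-sentences and their common signature. It persists if the separator is sought in $\mathrm{FO}^2$ with equality.*

*Proof.* To verify inseparability, guess the two models from Theorem 3(b) and a bisimulation. They can be written down and checked in doubly exponential time.

For hardness we use the following problem. The input consists of a finite set of tiles, compatibility relations for two directions $e=1,2$, an origin tile, and $n\ge2$ in unary. The question is whether the torus $\mathbb Z_N\times\mathbb Z_N$, where $N=2^{2^n}$, has a tiling with the origin tile at $(0,0)$. This problem is 2-NExpTime-hard by the standard simulation of Turing machines by dominoes [2, Section 6.1].

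A point of the torus is called an *address*. Its bits will be spread over $2^n$ elements which are indistinguishable over $\sigma$.

*The signatures.* The signature $\sigma$ contains:

- a unary predicate $U$, whose elements are called *pointers*, all other elements being *cells*;
- a unary predicate $O$, and a unary predicate for each tile;
- for $e=1,2$, a group of $n+1$ unary predicates coding a number $\mathrm{car}_e(x)$;
- binary predicates $F,E,S_1,S_2$;
- $n+2$ binary predicates coding a triple $\mathrm{dif}(x,y)\in\{1,2\}\times\{0,\dots,2^n-1\}\times\{0,1\}$.

The sentence $\varphi_1$ also uses private unary predicates, coding an index $\mathrm{ind}(x)<2^n$ and two bits $\mathrm{bit}_1(x),\mathrm{bit}_2(x)$. The sentence $\varphi_2$ uses one private unary predicate $P$.

*The sentences.* Let $\varphi_1$ say the following.

1. There is a pointer. Every pointer has an $E$-successor in $O$. It also has an $F$-successor which is a pointer and whose index is greater by one modulo $2^n$.
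2. Elements of $O$ are cells, carry the origin tile, and have both bits equal to $0$.
3. Every cell carries exactly one tile and, for $e=1,2$, has an $S_e$-successor which is a cell.
4. The edges of $E$, $S_1$ and $S_2$ join elements with equal indices.
5. For a cell $x$, if $\mathrm{ind}(x)<\mathrm{car}_e(x)$ then $\mathrm{bit}_e(x)=1$, and if $\mathrm{ind}(x)=\mathrm{car}_e(x)$ then $\mathrm{bit}_e(x)=0$.
6. If $S_e(x,y)$, then the tiles of $x,y$ are compatible in direction $e$, the values of $\mathrm{bit}_{3-e}$ agree, and the values of $\mathrm{bit}_e$ differ exactly when $\mathrm{ind}(x)\le\mathrm{car}_e(x)$.
7. If $x,y$ are cells with different tiles and $\mathrm{dif}(x,y)=(e,p,v)$, then $\mathrm{ind}(x)=p$ implies $\mathrm{bit}_e(x)=v$, and $\mathrm{ind}(y)=p$ implies $\mathrm{bit}_e(y)\ne v$.

Let $\varphi_2$ be the conjunction of
$$\forall x\forall y\,\bigl(F(x,y)\to(P(x)\leftrightarrow P(y))\bigr),$$
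$$\forall x\forall y\,\Bigl(U(x)\wedge O(y)\to\bigl(E(x,y)\leftrightarrow(P(x)\leftrightarrow P(y))\bigr)\Bigr),$$
and of tautologies mentioning the remaining symbols of $\sigma$. A hidden partition into two classes is a device familiar from counterexamples to interpolation [14].

Both sentences are in equality-free $\mathrm{FO}^2$ and have polynomial length. They are contradictory: by $\varphi_2$, two pointers joined by $F$ have the same $E$-successors in $O$, which conflicts with 1 and 4.

*From bisimilar models to a tiling.* Let $Z$ be a $\sigma$-bisimulation between $\mathfrak A\models\varphi_1$ and $\mathfrak B\models\varphi_2$. A *bundle* consists of a cell $b\in B$ and elements $a_i\in A$, for $i<2^n$, with $a_iZb$ and $\mathrm{ind}(a_i)=i$. All its members have the same tile and the same numbers $\mathrm{car}_e$. Its address is $(c_1,c_2)$, where $c_e=\sum_i\mathrm{bit}_e(a_i)2^i$.

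First, there is a bundle with address $(0,0)$ and the origin tile. By 1, $\mathfrak A$ has an $F$-path of pointers through all indices. Follow it by a $Z$-related $F$-path in $\mathfrak B$. The first pointer of the latter path has an $E$-successor $b$ in $O$, and by $\varphi_2$ every pointer on that path has an $E$-edge to $b$. Transferring these edges back gives elements $a_iZb$ of all indices, by 4. By 2, they form the required bundle.

Second, every bundle $(b,\bar a)$ has a neighbour in each direction $e$. Transfer an $S_e$-edge from $a_0$ to a cell, obtaining an edge $S_e(b,b')$. Then transfer this edge back to every $a_i$. By 4, the endpoints form a bundle with $b'$. By 5 and 6, its address is obtained by adding one modulo $N$ to coordinate $e$, and the two tiles are compatible.

Third, bundles $(b,\bar a)$ and $(b',\bar a')$ with different tiles have different addresses. Let $\mathrm{dif}(b,b')=(e,p,v)$. Transfer the pair $b,b'$ to $\mathfrak A$ twice, once from $a_pZb$ and once from $a'_pZb'$. By 7, the first transfer gives $\mathrm{bit}_e(a_p)=v$, and the second gives $\mathrm{bit}_e(a'_p)\ne v$.

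So every address belongs to a bundle and determines its tile, and these tiles form a tiling of the torus.

*From a tiling to bisimilar models.* Below, $c$ ranges over addresses, $i$ over $\mathbb Z_{2^n}$ and $s$ over $\{0,1\}$. The structure $\mathfrak A$ has pointers $u_i$ and cells $(c,i)$, which are said to lie in *layer* $i$. The structure $\mathfrak B$ has pointers $u_{i,s}$ and cells $(c,s)$, which lie in layer $s$. The symbols of $\sigma$ are interpreted in both as follows.

- $F$ joins $u_i$ to $u_{i+1}$, and $u_{i,s}$ to $u_{i+1,s}$.
- $O$ consists of the cells with address $(0,0)$, and $E$ joins each pointer to the element of $O$ in its layer.
- $S_e$ joins each cell to its neighbour in direction $e$ within the same layer.
- A cell with address $c$ carries the tile placed at $c$, and its $\mathrm{car}_e$ is the number of trailing ones of $c_e$.
- For cells with addresses $c\ne c'$, the value of $\mathrm{dif}$ is a triple $(e,p,v)$, depending only on $c,c'$, such that bit $p$ of $c_e$ is $v$ and bit $p$ of $c'_e$ is not. On all other pairs, the predicates coding $\mathrm{dif}$ are false.

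In $\mathfrak A$, let the index of an element be its layer, and let $\mathrm{bit}_e((c,i))$ be bit $i$ of $c_e$. In $\mathfrak B$, let $P$ be layer $0$. Then $\mathfrak A\models\varphi_1$ and $\mathfrak B\models\varphi_2$.

Let $Z$ relate all pointers to all pointers, and cells to cells with the same address. In both structures, the pointers seen from a given pointer are of four kinds, all of which occur: itself, its $F$-successor, its $F$-predecessor, and unrelated ones.

For a pair involving a cell, the true $\sigma$-atoms and equalities depend only on which entries are pointers, on the addresses, and on whether the layers agree. Both structures have at least two layers, and every layer contains a pointer and a cell of every address. Hence $Z$ is a $\sigma$-bisimulation in which partners can be chosen to preserve equalities too. By the induction of Lemma 1, the structures agree even on $\mathrm{FO}^2$-sentences over $\sigma$ with equality.

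Thus, if a tiling exists, there is no separator over $\sigma$, either in $\mathrm{UF}_1$ or in $\mathrm{FO}^2$ with equality. If no tiling exists, there are no $\sigma$-bisimilar models, and Theorem 3 gives a $\sigma$-separator in equality-free $\mathrm{FO}^2$. ∎

**Corollary 11.** *Over relational signatures, the existence of a Craig interpolant is co-2-NExpTime-complete for equality-free $\mathrm{UF}_1$, for equality-free $\mathrm{FO}^2$, and for $\mathrm{FO}^2$ with equality.*

*Proof.* The upper bound for $\mathrm{FO}^2$ with equality is the result of Jung and Wolter [9]. The other bounds follow from Theorems 3 and 10. ∎

## 5 Limits of separation

**Equality.** Theorem 2 fails for $\mathrm{AUF}_1^-$ with equality, even if the separator may use equality freely. Let $\kappa=\forall x\forall y\,(K(x)\wedge K(y)\to x=y)$. The sentences
$$\kappa\wedge\forall x\forall y\exists z\exists w\,\bigl(K(w)\wedge R(x,y,z,w)\bigr),$$
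$$\kappa\wedge\exists x\exists y\forall z\exists w\,\bigl(K(w)\wedge\neg R(x,y,z,w)\bigr)$$
are contradictory.

Given a 3-uniform hypergraph, add a new element $*$ and put $K=\{*\}$. Let $R(a,b,c,d)$ hold when $d=*$ and one of the following is true: $\{a,b,c\}$ is a hyperedge, or $a=b$, or $*\in\{a,b\}$. A countably infinite Steiner triple system gives a model of the first sentence. Two disjoint copies of it give a model of the second.

In both models, the outer type of a tuple is determined by its equalities, the positions of $*$, and whether its other entries form a hyperedge. Every vertex lies both in a hyperedge and in a triple which is not a hyperedge. So relating $*$ to $*$, and all vertices to all vertices, gives a bisimulation in which partners can be chosen to preserve equalities. Hence the sentences cannot be separated.

**Initial existential quantifiers.** If $\overline{\mathrm K}$ is presented with an initial existential block, the separator must be allowed to use the corresponding constants. The sentence
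$$\forall x\forall y\exists z\,\bigl(E(x,z)\wedge E(y,z)\bigr)$$
and its negation both belong to that version of $\overline{\mathrm K}$. However, the sentence distinguishes the loopless complete graphs on three and on two vertices, and these are bisimilar.

**Definability.** For a logic closed under negation, definability in a sublogic is a special case of separability. For $\mathrm M$ the two problems behave differently.

**Proposition 12.** *It is undecidable whether a given $\mathrm M$-sentence is equivalent to a $\mathrm{UF}_1$-sentence.*

*Proof.* Tileability of $\mathbb N\times\mathbb N$ is undecidable [1]. We encode it in the manner of [10], with a binary predicate for each tile. Let $\psi(x,y,z)$ say that:

- the pair $(x,z)$ carries exactly one tile;
- the tiles of $(x,z)$ and $(y,z)$ are horizontally compatible;
- the tiles of $(z,x)$ and $(z,y)$ are vertically compatible.

Then $\forall x\exists y\forall z\,\psi$ is satisfiable exactly when a tiling exists. Every atom of $\psi$ contains $z$. So, for a new symbol $F$, the sentence
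$$\varphi=\exists x\forall y\exists z\,\neg\psi\ \vee\ \exists x\exists y\exists z\,\bigl(F(x,y)\wedge F(y,z)\wedge F(z,x)\bigr)$$
is in $\mathrm M$. If there is no tiling, $\varphi$ is valid and hence expressible in $\mathrm{UF}_1$.

Otherwise, take $\mathfrak A\models\forall x\exists y\forall z\,\psi$. On $A\times\mathbb Z_3$ and on $A\times\mathbb Z_4$, read the tile predicates from the first coordinates, and let $F((a,i),(b,j))$ hold when $j=i+1$. Equality of first coordinates is a bisimulation: the differences $1$ and $-1$ of second coordinates are matched by themselves, and all other differences by $0$. The first structure satisfies $\varphi$ and the second does not. By Lemma 1, $\varphi$ is not expressible in $\mathrm{UF}_1$. ∎

## 6 Conclusions

Without equality, mixed blocks and the free existential quantification of Maslov's class add expressive power to $\mathrm{UF}_1$. Yet every contradiction between two such sentences is already witnessed in $\mathrm{UF}_1$, which is therefore the largest negation-closed part of $\mathrm M$. For constant-free sentences, separability over a prescribed signature is co-2-NExpTime-complete, and the full complexity is present already with two variables.

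Two questions remain. The first is the optimal size of separators, since our elementary bound is unlikely to be tight. The second is whether interpolant existence is decidable for $\mathrm{UF}_1$ with equality. Our generic structures contain many elements of every colour, so they do not apply directly when a sentence can say that a 1-type is realized only once.
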